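# Dimension-Free Smoothness and Linear Convergence for SVM with Indefinite Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Ying, Campbell and Girolami [17] proved that the objective function of the indefinite SVM of Luss and d'Aspremont [8] has a Lipschitz continuous gradient. Their constant $L=\lambda_{\max}(K_0)+nC^2/\rho$ leads to an $\mathcal O(L/k^2)$ convergence rate and a training cost of $\mathcal O(n^3\sqrt{L/\varepsilon})$. We prove a smoothness theorem whose constants are absolute. The objective is embedded in a one-parameter family whose gradient, measured in the local Hessian norm, is Lipschitz continuous in both the variable and the parameter. As a consequence, a method that solves one SVM-type quadratic program per iteration has error at most $240\,\Delta\,(0.9)^k$, where $\Delta$ is any upper bound on the initial error. This holds for every symmetric kernel matrix, every sample size and all $C,\rho>0$. With fast matrix multiplication, the expected training cost is $\mathcal O(n^{2.38})$ up to factors polylogarithmic in $1/\varepsilon$ and the problem parameters. This also improves on the bounds given by general cutting plane and path-following methods.

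## 1 Introduction

A Support Vector Machine (SVM) sees its training inputs only through a matrix of pairwise similarities. When this matrix is positive semi-definite (PSD), training is a convex quadratic program. Many useful similarities, including sequence alignment scores and the sigmoid kernel, give indefinite matrices. One may then modify the spectrum before training [16], or work in a pseudo-Euclidean or Kreĭn space [4, 12].

Luss and d'Aspremont [8] instead learn a PSD proxy for the indefinite matrix together with the classifier. Chen and Ye [2] treated the same problem by semi-infinite programming. Ying, Campbell and Girolami [17] showed that its objective function has a Lipschitz continuous gradient, so that Nesterov's accelerated method applies. Their rate is sublinear and deteriorates with the sample size $n$ and the parameters. General methods achieve a logarithmic dependence on the precision, but their iteration bounds contain a factor $n$ [6] or $\sqrt n$ [11, 14].

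In this paper we obtain linear convergence with an absolute rate. We add a log-determinant barrier to the problem that defines the proxy kernel, and measure smoothness in the norm given by the resulting Hessian. The standard analysis of this barrier loses a factor $\sqrt n$ when it compares the trace of a matrix with its Frobenius norm. Our main observation is that the SVM variable enters through a rank-one term. The comparison is therefore needed only for matrices of rank at most two, and the factor disappears.

Section 2 recalls the problem and introduces the barrier. Section 3 proves the smoothness theorem (Theorem 1). Section 4 derives the convergence rate (Theorem 2) and the total cost (Theorem 3), and compares them with earlier bounds.

## 2 Indefinite SVM Classification

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices, with Frobenius inner product $\langle\cdot,\cdot\rangle_F$ and norm $\|\cdot\|_F$. Scalar functions act on symmetric matrices through their eigenvalues, and $t_+=\max(t,0)$. We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones.

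The data are a matrix $K_0\in\mathcal S^n$, labels $\mathbf y\in\{\pm1\}^n$ and parameters $C,\rho>0$. Put $Y=\mathrm{diag}(\mathbf y)$, $\mathcal Q_1=\{\alpha\in\mathbb R^n:\alpha^\top\mathbf y=0,\ 0\le\alpha\le C\}$ and

$$\mathcal L(\alpha,K)=\alpha^\top e-\tfrac12\alpha^\top YKY\alpha+\rho\|K-K_0\|_F^2 .$$

The indefinite SVM of [8] is the concave maximization problem

$$f^*=\max_{\alpha\in\mathcal Q_1}f(\alpha),\qquad f(\alpha)=\min_{K\succeq0}\mathcal L(\alpha,K).\tag{1}$$

We denote a saddle point by $(\alpha^*,K^*)$. With

$$M(\alpha)=YK_0Y+\alpha\alpha^\top/(4\rho),$$

the inner minimizer is $K(\alpha)=YM(\alpha)_+Y$, and we have [8, 17]

$$f(\alpha)=\alpha^\top e+\rho\|K_0\|_F^2-\rho\|M(\alpha)_+\|_F^2,\qquad \nabla f(\alpha)=e-M(\alpha)_+\alpha .\tag{2}$$

Theorem 2 of [17] bounds the Euclidean Lipschitz constant of $\nabla f$ on $\mathcal Q_1$ by $L=\lambda_{\max}(K_0)+nC^2/\rho$. In this norm there is little to gain. If $K_0=\lambda I$ with $\lambda\ge0$ and the classes are balanced, then $f(te)=nt-\lambda nt^2/2-n^2t^4/(16\rho)$, so the constant is at least $\lambda+3nC^2/(4\rho)$. Nor is $f$ strongly concave in general: for $K_0=-I$ it is affine on the ball $\|\alpha\|^2\le4\rho$.

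We therefore look for a norm adapted to $f$. Let $f_0=f$ and, for $\sigma>0$,

$$f_\sigma(\alpha)=\min_{K\succ0}\big\{\mathcal L(\alpha,K)-\sigma^2\log\det K\big\}.\tag{3}$$

For $\sigma\ge0$ define

$$\tau=\frac{\sigma^2}{2\rho},\qquad s_\sigma(t)=\sqrt{t^2+4\tau},\qquad z_\sigma(t)=\frac{t+s_\sigma(t)}2 .$$

The function $z_\sigma$ is the Chen–Harker–Kanzow–Smale smoothing of $z_0(t)=t_+$ [1]. For $\sigma>0$, the positive numbers $z_\sigma(t)$ and $z_\sigma(t)-t$ have product $\tau$ and sum $s_\sigma(t)$. Hence

$$\tau/s_\sigma(t)\le z_\sigma(t)\le s_\sigma(t).\tag{4}$$

The next lemma gives the derivatives of $f_\sigma$. The underlying derivative of the matrix function $z_\sigma$ is well known, see e.g. [3].

**Lemma 1.** *For $\sigma>0$, the function $f_\sigma$ is infinitely differentiable on $\mathbb R^n$, and*

$$\nabla f_\sigma(\alpha)=e-z_\sigma(M(\alpha))\,\alpha.\tag{5}$$

*Let $M(\alpha)=U\mathrm{diag}(\lambda_i)U^\top$ with $U$ orthogonal. Put $z_i=z_\sigma(\lambda_i)$, $s_i=s_\sigma(\lambda_i)$ and $a=U^\top\alpha$. Then $H_\sigma(\alpha):=-\nabla^2f_\sigma(\alpha)$ satisfies, for any $h\in\mathbb R^n$ and $b=U^\top h$,*

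$$h^\top H_\sigma(\alpha)h=\sum_i z_ib_i^2+\frac1{8\rho}\sum_{i,j}\Omega_{ij}(a_ib_j+a_jb_i)^2,\qquad \Omega_{ij}=\frac{z_i+z_j}{s_i+s_j}.\tag{6}$$

*In particular, $H_\sigma(\alpha)\succ0$.*

*Proof.* Write $M=M(\alpha)$ and $Z=YKY$. The function minimized in (3) equals

$$\alpha^\top e+\rho\|K_0\|_F^2+\rho\|Z\|_F^2-2\rho\langle Z,M\rangle_F-\sigma^2\log\det Z.\tag{7}$$

It is strictly convex in $Z$, and it is stationary when $Z-M=\tau Z^{-1}$. The minimizer is thus $Z=z_\sigma(M)=\frac12\big(M+(M^2+4\tau I)^{1/2}\big)$, which is smooth in $\alpha$. The chain rule and stationarity give (5).

The derivative of $M$ in the direction $h$ is $E=(\alpha h^\top+h\alpha^\top)/(4\rho)$. Let $\dot Z$ be the corresponding derivative of $Z$, and let $S=2Z-M=s_\sigma(M)$. Differentiating $2Z^2-ZM-MZ=2\tau I$ gives

$$S\dot Z+\dot ZS=ZE+EZ,$$

that is, $(U^\top\dot ZU)_{ij}=\Omega_{ij}(U^\top EU)_{ij}$. By (5),

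$$h^\top H_\sigma(\alpha)h=h^\top Zh+h^\top\dot Z\alpha=h^\top Zh+2\rho\langle E,\dot Z\rangle_F,$$

which is (6). $\square$

## 3 Dimension-Free Smoothness of the Objective Function

For $\sigma>0$, define the local norm and its dual by

$$\|h\|_{\alpha,\sigma}=\big(h^\top H_\sigma(\alpha)h\big)^{1/2},\qquad \|v\|^*_{\alpha,\sigma}=\big(v^\top H_\sigma(\alpha)^{-1}v\big)^{1/2}.$$

The following lemma is the step that removes the dimension.

**Lemma 2.** *In the notation of Lemma 1, suppose that $0\le\psi_i\le1/s_i$ for all $i$. Then $v=U\mathrm{diag}(\psi_i)U^\top\alpha$ satisfies $\|v\|^*_{\alpha,\sigma}\le2\rho/\sigma$.*

*Proof.* By (4),

$$\Omega_{ij}\ge\frac{\tau/s_i+\tau/s_j}{s_i+s_j}=\frac{\tau}{s_is_j}\ge\tau\psi_i\psi_j .$$

Insert this in (6), drop the first sum and expand the square. For any $h$ we get

$$\|h\|_{\alpha,\sigma}^2\ge\frac{\tau}{4\rho}\Big[\Big(\sum_i\psi_ia_i^2\Big)\Big(\sum_i\psi_ib_i^2\Big)+\Big(\sum_i\psi_ia_ib_i\Big)^2\Big].$$

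By the Cauchy–Schwarz inequality, the bracket is at least $2(\sum_i\psi_ia_ib_i)^2=2\langle v,h\rangle^2$. Thus $\|h\|_{\alpha,\sigma}^2\ge\sigma^2\langle v,h\rangle^2/(4\rho^2)$, which is the claim. $\square$

Next we control how the local norm varies. A smooth convex function $F$ is *self-concordant* if $|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2}$ at all points and for all $h$. We use two standard facts from [10, Section 4.1] and [11].

- The sum of a convex quadratic and the function $-\log\det$ of an affine symmetric matrix is self-concordant on the set where that matrix is positive definite.
- If $F$ is self-concordant on $\mathbb R^n$ and $r=(D^2F(x)[h,h])^{1/2}<1$, then $(1-r)^2\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}\nabla^2F(x)$ [10, Theorem 4.1.6].

The first part of the next lemma is an instance of the known principle that partial minimization preserves self-concordance [9, 11]. We include the argument.

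**Lemma 3.** *Let $\sigma>0$ and $\alpha,\beta\in\mathbb R^n$. If $r=\|\beta-\alpha\|_{\alpha,\sigma}/\sigma<1$, then*

$$(1-r)^2H_\sigma(\alpha)\preceq H_\sigma(\beta)\preceq(1-r)^{-2}H_\sigma(\alpha).\tag{8}$$

*For $0<q\le1$,*

$$q^2H_\sigma(\alpha)\preceq H_{q\sigma}(\alpha)\preceq q^{-2}H_\sigma(\alpha).\tag{9}$$

*Proof.* For $W\succ M(\alpha)$ put

$$\Phi(\alpha,W)=\frac{\rho\|W\|_F^2-\alpha^\top e}{\sigma^2}-\log\det\begin{pmatrix}W-YK_0Y&\alpha/(2\sqrt\rho)\\ \alpha^\top/(2\sqrt\rho)&1\end{pmatrix}.$$

This function is self-concordant, and the determinant equals $\det(W-M(\alpha))$. Let $Z(\alpha)=z_\sigma(M(\alpha))$. The identity $Z-M=\tau Z^{-1}$ shows that $\partial_W\Phi(\alpha,Z(\alpha))=0$. It also gives

$$\langle Z,M\rangle_F=\|Z\|_F^2-n\tau,\qquad \log\det(Z-M)=n\log\tau-\log\det Z.$$

Substituting these in (7), we see that $\Phi(\alpha,Z(\alpha))$ and $-f_\sigma(\alpha)/\sigma^2$ differ by a constant.

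Fix $h$, and let $\gamma(t)=(\alpha+th,Z(\alpha+th))$ and $\varphi=\Phi\circ\gamma$. For every $V\in\mathcal S^n$ we have $D\Phi(\gamma)[(0,V)]=0$. Differentiating in $t$ gives $D^2\Phi(\gamma)[\gamma',(0,V)]=0$. Since $\gamma''$ has the form $(0,V)$, it follows that

$$\varphi''=D^2\Phi(\gamma)[\gamma',\gamma'],\qquad \varphi'''=D^3\Phi(\gamma)[\gamma',\gamma',\gamma'].$$

Hence $-f_\sigma/\sigma^2$ is self-concordant, and (8) follows.

For (9), note that $qs_\sigma\le s_{q\sigma}\le s_\sigma$ and $z_{q\sigma}\le z_\sigma$. Moreover,

$$z_{q\sigma}(t)=\frac{q^2\tau}{z_{q\sigma}(t)-t}\ge\frac{q^2\tau}{z_\sigma(t)-t}=q^2z_\sigma(t).$$

Replacing $\sigma$ by $q\sigma$ therefore multiplies each coefficient $z_i$ and $\Omega_{ij}$ in (6) by a number in $[q^2,q^{-1}]$. $\square$

We can now state the smoothness theorem. The case $\sigma'=0$ concerns the objective function $f$ itself.

**Theorem 1.** *Let $K_0\in\mathcal S^n$ and $\rho>0$ be arbitrary. Let $\sigma>0$, $0\le\sigma'\le\sigma$ and $\alpha\in\mathbb R^n$. Then*

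$$\|\nabla f_{\sigma'}(\alpha)-\nabla f_\sigma(\alpha)\|^*_{\alpha,\sigma}\le2(\sigma-\sigma'),\tag{10}$$

*and the constant $2$ cannot be reduced. If moreover $r=\|\beta-\alpha\|_{\alpha,\sigma}/\sigma<1$, then*

$$\|\nabla f_\sigma(\beta)-\nabla f_\sigma(\alpha)+H_\sigma(\alpha)(\beta-\alpha)\|^*_{\alpha,\sigma}\le\frac{\sigma r^2}{1-r}\tag{11}$$

*and*

$$\|\nabla f_{\sigma'}(\beta)-\nabla f_\sigma(\alpha)\|^*_{\alpha,\sigma}\le\frac{\|\beta-\alpha\|_{\alpha,\sigma}+2(\sigma-\sigma')}{1-r}.\tag{12}$$

*Proof.* Let $q=\sigma'/\sigma$. Since $s_{\sigma'}\ge qs_\sigma$,

$$0\le z_\sigma(t)-z_{\sigma'}(t)=\frac{2\tau(1-q^2)}{s_\sigma(t)+s_{\sigma'}(t)}\le\frac{2\tau(1-q)}{s_\sigma(t)} .$$

By (2) and (5), the difference of gradients in (10) is therefore $2\tau(1-q)v$ for a vector $v$ as in Lemma 2. Its dual norm is at most $2\tau(1-q)\cdot2\rho/\sigma=2(\sigma-\sigma')$.

For sharpness, take $n=1$, $\rho=1/2$, $\sigma=1$ and $K_0=t-\alpha^2/2$, so that $M(\alpha)=t$. Write $z=z_1(t)$ and $s=s_1(t)$. Then $H_1(\alpha)=z+z\alpha^2/s$ and $\partial_\sigma z_\sigma(t)|_{\sigma=1}=2/s$. As $\sigma'\to1$, the left side of (10) divided by $1-\sigma'$ tends to

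$$\frac{2|\alpha|}{s\sqrt{z+z\alpha^2/s}}.$$

As $\alpha\to\infty$ this tends to $2/\sqrt{sz}=2/\sqrt{1+z^2}$, which in turn tends to $2$ as $t\to-\infty$.

Next let $h=\beta-\alpha$. The vector in (11) equals $\int_0^1\big(H_\sigma(\alpha)-H_\sigma(\alpha+th)\big)h\,dt$. By (8), its dual norm is at most

$$\sigma r\int_0^1\big((1-tr)^{-2}-1\big)\,dt=\frac{\sigma r^2}{1-r}.$$

This proves (11), and it implies $\|\nabla f_\sigma(\beta)-\nabla f_\sigma(\alpha)\|^*_{\alpha,\sigma}\le\sigma r/(1-r)$. To obtain (12), add (10) at the point $\beta$, using the bound $\|\cdot\|^*_{\alpha,\sigma}\le(1-r)^{-1}\|\cdot\|^*_{\beta,\sigma}$ from (8). $\square$

The Euclidean theorem of [17] is recovered by bounding the local norm uniformly. In (6) we have $z_i\le(\lambda_i)_++\sqrt\tau$ and $\Omega_{ij}\le1$. Since $\|\alpha\|^2\le nC^2$ on $\mathcal Q_1$,

$$H_\sigma(\alpha)\preceq(L_0+\sqrt\tau)I\quad\text{for }\alpha\in\mathcal Q_1,\qquad L_0=\lambda_{\max}(K_0)_++\frac{3nC^2}{4\rho}.\tag{13}$$

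Letting $\sigma\to0$ shows that $\nabla f$ is $L_0$-Lipschitz on $\mathcal Q_1$, which matches the example in Section 2. The factor $3/4$ is already implicit in the proof in [17]. What is new in Theorem 1 is that its constants do not involve $n$, $K_0$, $C$ or $\rho$.

## 4 Optimization Algorithms

We first use Theorem 1 to obtain a linear rate, and then bound the cost of an iteration.

### 4.1 Path-Following Method

The method in Table 1 takes one constrained Newton step for $f_\sigma$ and then decreases $\sigma$. This pattern comes from short-step path-following [11] and its proximal version [14]. There, the barrier weight decreases by a factor $1-\Theta(1/\sqrt\nu)$ per step, where the barrier parameter is $\nu=n$ for $-\log\det$. Inequality (10) permits a fixed factor.

| **Path-Following Method (PFM)** |
|---|
| 1. Choose $\Delta>0$ with $\Delta\ge f^*-f(0)$. Set $\alpha_0=0$ and $k=0$. |
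| 2. Let $\sigma_k=\sqrt{40\,\Delta\,(0.9)^k}$, $g_k=\nabla f_{\sigma_k}(\alpha_k)$ and $H_k=H_{\sigma_k}(\alpha_k)$. |
| 3. Let $m_k(\beta)=\langle g_k,\beta-\alpha_k\rangle-\frac12(\beta-\alpha_k)^\top H_k(\beta-\alpha_k)$. |
| 4. Find $\alpha_{k+1}\in\mathcal Q_1$ with $m_k(\alpha_{k+1})\ge\max_{\mathcal Q_1}m_k-10^{-6}\sigma_k^2$. |
| 5. Increase $k$ by one and return to Step 2. |

Table 1: Pseudo-code of the path-following method

The choice $\Delta=nC$ is always admissible, because concavity gives $f(\alpha)-f(0)\le\langle e,\alpha\rangle$. Step 4 is a convex quadratic program over the feasible set of the ordinary SVM.

Write $\|\cdot\|_k=\|\cdot\|_{\alpha_k,\sigma_k}$. Let $\beta_k$ be the exact maximizer of $m_k$ over $\mathcal Q_1$, and let $w_k=\nabla m_k(\beta_k)=g_k-H_k(\beta_k-\alpha_k)$. The optimality condition is

$$\langle w_k,\alpha-\beta_k\rangle\le0\qquad\text{for all }\alpha\in\mathcal Q_1.\tag{14}$$

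In the identity

$$m_k(\beta_k)-m_k(\alpha_{k+1})=\langle w_k,\beta_k-\alpha_{k+1}\rangle+\tfrac12\|\alpha_{k+1}-\beta_k\|_k^2,$$

both terms on the right are nonnegative. Step 4 and (14) thus give

$$\|\alpha_{k+1}-\beta_k\|_k\le0.0015\,\sigma_k,\qquad\langle w_k,\alpha-\alpha_{k+1}\rangle\le10^{-6}\sigma_k^2\quad\text{for all }\alpha\in\mathcal Q_1.\tag{15}$$

**Lemma 4.** *For every $k\ge0$,*

$$\|\beta_k-\alpha_k\|_k\le\sigma_k/4\qquad\text{and}\qquad\|g_{k+1}-w_k\|^*_{k+1}\le0.243\,\sigma_{k+1}.$$

*Proof.* We begin with the first inequality for $k=0$. Suppose that $\|\beta_0\|_0>\sigma_0/4$, and let $h=\sigma_0\beta_0/(5\|\beta_0\|_0)\in\mathcal Q_1$. Since $g_0=e$, taking $\alpha=0$ in (14) gives $\langle e,\beta_0\rangle\ge\|\beta_0\|_0^2$. Hence $\langle e,h\rangle>\sigma_0^2/20$. Taylor's formula and (8) yield

$$f_{\sigma_0}(h)-f_{\sigma_0}(0)>\frac{\sigma_0^2}{20}-\frac{\sigma_0^2}{25}\int_0^1\frac{1-t}{(1-t/5)^2}\,dt=\sigma_0^2\Big(\frac14-\log\frac54\Big)>\frac{\sigma_0^2}{40}=\Delta .$$

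On the other hand, $z_{\sigma_0}\ge z_0$, so (2) and (5) give $\langle\nabla f_{\sigma_0}(th),h\rangle\le\langle\nabla f(th),h\rangle$ for $t\ge0$. Integrating, $f_{\sigma_0}(h)-f_{\sigma_0}(0)\le f(h)-f(0)\le\Delta$. This is a contradiction.

Now assume the first inequality for some $k$. We prove the second for $k$ and the first for $k+1$. Put $q=\sqrt{0.9}$ and $r=0.2515$. By (15), $\|\alpha_{k+1}-\alpha_k\|_k\le r\sigma_k$. Decompose

$$\begin{aligned}g_{k+1}-w_k={}&\big[\nabla f_{q\sigma_k}(\alpha_{k+1})-\nabla f_{\sigma_k}(\alpha_{k+1})\big]\\&+\big[\nabla f_{\sigma_k}(\alpha_{k+1})-g_k+H_k(\alpha_{k+1}-\alpha_k)\big]+H_k(\beta_k-\alpha_{k+1}).\end{aligned}$$

Bound the three terms by (10), (11) and (15), and use (8) to change the base point in the last two. This gives

$$\|g_{k+1}-w_k\|^*_{\alpha_{k+1},\sigma_k}\le\Big[2(1-q)+\frac{r^2}{(1-r)^2}+\frac{0.0015}{1-r}\Big]\sigma_k\le0.218\,\sigma_k .$$

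By (9) and $\sigma_k=\sigma_{k+1}/q$, we obtain

$$\|g_{k+1}-w_k\|^*_{k+1}\le0.218\,\sigma_{k+1}/q^2\le0.243\,\sigma_{k+1}.$$

Similarly, (8), (9) and (15) show that $p=\alpha_{k+1}-\beta_k$ satisfies

$$\|p\|_{k+1}\le\frac{0.0015\,\sigma_{k+1}}{q^2(1-r)}\le0.003\,\sigma_{k+1}.$$

Let $d=\beta_{k+1}-\alpha_{k+1}$ and $x=H_{k+1}^{-1}(g_{k+1}-w_k)$. Applying (14) at steps $k$ and $k+1$ gives

$$0\le\langle w_{k+1}-w_k,\beta_{k+1}-\beta_k\rangle=(x-d)^\top H_{k+1}(d+p).$$

Completing the square, $\|d-\frac12(x-p)\|_{k+1}\le\frac12\|x+p\|_{k+1}$. Therefore

$$\|d\|_{k+1}\le\|x\|_{k+1}+\|p\|_{k+1}\le0.246\,\sigma_{k+1}<\sigma_{k+1}/4,$$

which completes the induction. $\square$

**Theorem 2.** *For every $n$, every $K_0\in\mathcal S^n$, all labels and all $C,\rho>0$, the iterates in Table 1 satisfy*

$$\rho\|K(\alpha_k)-K^*\|_F^2\le f^*-f(\alpha_k)\le240\,\Delta\,(0.9)^k .\tag{16}$$

*In particular, $\alpha_k$ is $\varepsilon$-optimal as soon as $k\ge10\log(240\Delta/\varepsilon)$.*

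*Proof.* The second inequality is clear for $k=0$, so let $k\ge1$. By (10) with $\sigma'=0$ and Lemma 4,

$$\|\nabla f(\alpha_k)-w_{k-1}\|_k^*\le2.243\,\sigma_k.$$

Concavity of $f$ and (15) then give, for any $\alpha\in\mathcal Q_1$,

$$f(\alpha)-f(\alpha_k)\le\langle\nabla f(\alpha_k),\alpha-\alpha_k\rangle\le2.243\,\sigma_k\|\alpha-\alpha_k\|_k+2\cdot10^{-6}\sigma_k^2 .\tag{17}$$

First take $\alpha=\alpha^*$ in (17). By (13), the numbers $\|\alpha^*-\alpha_k\|_k$ are bounded in $k$, so $f(\alpha_k)\to f^*$.

Next take $\alpha=\alpha_{k+1}$. Since $\|\alpha_{k+1}-\alpha_k\|_k\le0.2515\,\sigma_k$, we get $f(\alpha_{k+1})-f(\alpha_k)\le0.6\,\sigma_k^2$. Telescoping,

$$f^*-f(\alpha_k)=\lim_{j\to\infty}\big(f(\alpha_j)-f(\alpha_k)\big)\le0.6\sum_{j\ge k}\sigma_j^2=6\sigma_k^2=240\,\Delta\,(0.9)^k .$$

For the first inequality, note that $\mathcal L(\alpha_k,\cdot)$ is $2\rho$-strongly convex and is minimized over the PSD cone at $K(\alpha_k)$. Thus $\rho\|K(\alpha_k)-K^*\|_F^2\le\mathcal L(\alpha_k,K^*)-f(\alpha_k)$. The saddle point property gives $\mathcal L(\alpha_k,K^*)\le f^*$. $\square$

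With $\Delta=nC$, the number of iterations is $\mathcal O(\log(nC/\varepsilon))$, whatever $K_0$ and $\rho$ are.

### 4.2 Total Computational Cost

We count operations in exact real arithmetic. Let

$$\kappa=n+\|K_0\|_F+C+C^{-1}+\rho+\rho^{-1}+\varepsilon^{-1},$$

and let $\widetilde{\mathcal O}$ hide powers of $\log\kappa$. We take $\Delta=nC$ and stop once $6\sigma_k^2\le\varepsilon$. Every executed iteration then has $\varepsilon/6<\sigma_k^2\le40nC$. By (4), the numbers $\tau$, $s_i$ and $z_i$ all lie between $\kappa^{-\mathcal O(1)}$ and $\kappa^{\mathcal O(1)}$.

Step 2 can be carried out without an eigen-decomposition. We use two classical tools: Newton's iteration for the matrix square root [5] and the alternating direction implicit expansion for Lyapunov equations [15].

**Lemma 5.** *Let $0<\delta\le1/2$. In any iteration, $\mathcal O(\log^2(\kappa/\delta))$ matrix products and inversions of positive definite matrices of order $n$ suffice to compute $\tilde g$ and $\tilde H$ with*

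$$\|\tilde g-g_k\|\le\delta\kappa^{\mathcal O(1)},\qquad(1-\delta)H_k\preceq\tilde H\preceq(1+2\delta)H_k .$$

*Proof.* Use the notation of Lemma 1 at $(\alpha,\sigma)=(\alpha_k,\sigma_k)$, and put $\Lambda=\|M\|_F+2\sqrt\tau\ge\max_is_i$. Starting from $X=\Lambda I$, iterate

$$X\leftarrow\tfrac12\big(X+X^{-1}(M^2+4\tau I)\big).$$

All iterates are diagonalized by $U$. An eigenvalue $x\ge s_i$ is replaced by $s_i+(x-s_i)^2/(2x)$, so its error stays nonnegative and is at least halved. After $\mathcal O(\log(\kappa/\delta))$ steps we have a matrix $\tilde S$ whose eigenvalues satisfy

$$0\le\tilde s_i-s_i\le\delta\tau/\Lambda\le\delta z_i\le\delta s_i .$$

The eigenvalues $\tilde z_i$ of $\tilde Z=(M+\tilde S)/2$ then lie in $[z_i,(1+\delta)z_i]$. So $\tilde g=e-\tilde Z\alpha$ has the required accuracy.

Form a list $p_0,\dots,p_{J-1}$ from the numbers $\Lambda,\Lambda/2,\Lambda/4,\dots$, ending at the first one below $2\sqrt\tau$ and repeating each $\lceil\log_3(1/\delta)\rceil$ times. Then $J=\mathcal O(\log^2(\kappa/\delta))$. Define

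$$R_l(x)=\prod_{j<l}\frac{x-p_j}{x+p_j},\qquad\phi_l(x)=\frac{\sqrt{2p_l}\,R_l(x)}{x+p_l}.$$

Every $\tilde s_i\in[2\sqrt\tau,\Lambda]$ is within a factor two of a number in the list, so $|R_J(\tilde s_i)|\le\delta$. Also,

$$(x+x')\phi_l(x)\phi_l(x')=R_l(x)R_l(x')-R_{l+1}(x)R_{l+1}(x').$$

Summing over $l$ gives

$$\sum_{l<J}\phi_l(x)\phi_l(x')=\frac{1-R_J(x)R_J(x')}{x+x'}.\tag{18}$$

Compute $P_l=\phi_l(\tilde S)$ and $N_l=\tilde ZP_l$ successively, using $\mathcal O(J)$ products and inversions in all, and set

$$\tilde H=\tilde Z+\frac1{4\rho}\sum_{l<J}\Big[P_l\alpha\alpha^\top N_l+N_l\alpha\alpha^\top P_l+(\alpha^\top N_l\alpha)P_l+(\alpha^\top P_l\alpha)N_l\Big].$$

With $E$ as in the proof of Lemma 1, we have $\tilde Hh=\tilde Zh+\sum_l(P_lEN_l+N_lEP_l)\alpha$. By (18), the form $h^\top\tilde Hh$ is given by (6) with $z_i$ replaced by $\tilde z_i$ and $\Omega_{ij}$ replaced by

$$\tilde\Omega_{ij}=\frac{\tilde z_i+\tilde z_j}{\tilde s_i+\tilde s_j}\big(1-R_J(\tilde s_i)R_J(\tilde s_j)\big).$$

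The ratio $\tilde\Omega_{ij}/\Omega_{ij}$ lies between $(1-\delta^2)/(1+\delta)=1-\delta$ and $(1+\delta)(1+\delta^2)\le1+2\delta$. This proves the bound on $\tilde H$. $\square$

Let $\omega$ and $\omega^*$ be the exponent and the dual exponent of matrix multiplication, and put

$$\theta=\max\{\omega,\ (5-\omega^*)/2,\ 13/6\}.$$

The bounds $\omega<2.373$ and $\omega^*\ge0.31$ quoted in [7] already give $\theta<2.38$. For Step 4 we use the following result of Lee, Song and Zhang, stated here for homogeneous constraints.

**Lemma 6** ([7, Theorem C.3]; see also Theorems 1.1 and 4.2 there). *Consider minimizing $\langle c,x\rangle$ subject to $Bx=0$ and $x\in\mathcal K=\prod_i\mathcal K_i\subset\mathbb R^N$. Suppose that the problem is feasible, $B$ has full row rank, and $\|x\|\le R$ on $\mathcal K$. Suppose that each $\mathcal K_i$ is a compact convex set of dimension $\mathcal O(1)$, given with an $\mathcal O(1)$-self-concordant barrier whose minimizer is known and whose gradient and Hessian cost $\mathcal O(1)$. Then, for $0<\delta<1$, a randomized algorithm finds $x\in\mathcal K$ with*

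$$\langle c,x\rangle\le\mathrm{OPT}+\delta R\|c\|,\qquad\|Bx\|_{\ell^1}\le3\delta R\sum_{i,j}|B_{ij}|$$

*in expected time $N^{\theta+o(1)}\log^{\mathcal O(1)}(N/\delta)$.*

**Theorem 3.** *Finding $\alpha\in\mathcal Q_1$ with $f^*-f(\alpha)\le\varepsilon$ reduces deterministically to $\mathcal O(\log(2+nC/\varepsilon))$ convex quadratic programs over $\mathcal Q_1$, each solved to an additive error proportional to $\varepsilon$, and $\widetilde{\mathcal O}(n^{\omega+o(1)})$ further operations. Such a point can be found in expected time*

$$\widetilde{\mathcal O}(n^{\theta+o(1)})\le\widetilde{\mathcal O}(n^{2.38}).$$

*Proof.* Theorem 2 bounds the number of iterations. Products, positive definite inverses and Cholesky factors cost $n^{\omega+o(1)}$ by the usual block recursions.

Let $\tilde m$ be the model $m_k$ built from $\tilde g$ and $\tilde H$. By Lemma 5 and (13), $|\tilde m-m_k|\le\delta\kappa^{\mathcal O(1)}$ on $\mathcal Q_1$. Choose $\delta=\kappa^{-\mathcal O(1)}$ so that this is at most $\eta=10^{-6}\varepsilon/18$. An $\eta$-optimal point for $\tilde m$ is then $3\eta$-optimal for $m_k$. It satisfies Step 4 because $\sigma_k^2>\varepsilon/6$. This proves the first claim.

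For the second, factor $\tilde H=G^\top G$ and put $v=\tilde g+\tilde H\alpha_k$ and $T=1+nC^2\|G\|_F^2$. We must minimize $\frac12\|G\beta\|^2-\langle v,\beta\rangle$ over $\mathcal Q_1$. This is equivalent to

$$\min_{\beta,u,t}\ \tfrac12\sum_it_i-\langle v,\beta\rangle\quad\text{s.t.}\quad u=G\beta,\quad\mathbf y^\top\beta=0,\quad0\le\beta_i\le C,\quad u_i^2\le t_i\le T .$$

The equality constraints have full row rank. The blocks $\beta_i$ and $(u_i,t_i)$ have the barriers

$$-\log\beta_i-\log(C-\beta_i)\qquad\text{and}\qquad-\log(t_i-u_i^2)-\log(T-t_i),$$

with minimizers $C/2$ and $(0,T/2)$. So Lemma 6 applies with $N=3n$, and all the data have size at most $\kappa^{\mathcal O(1)}$.

Run it with accuracy $\delta'$. The output satisfies $\sum_it_i\ge\|u\|^2$ and $\|u-G\beta\|+|\mathbf y^\top\beta|\le\delta'\kappa^{\mathcal O(1)}$. Hence the quadratic objective at $\beta$ exceeds the optimum by at most $\delta'\kappa^{\mathcal O(1)}$.

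To restore feasibility, scale down the coordinates of the class with the larger sum until the two class sums agree. The new point lies in $\mathcal Q_1$, at $\ell^1$-distance $|\mathbf y^\top\beta|$ from $\beta$. The objective thus changes by at most $\delta'\kappa^{\mathcal O(1)}$. A suitable $\delta'=\kappa^{-\mathcal O(1)}$ makes the total error at most $\eta$. $\square$

### 4.3 Related Work and Complexity Discussion

Table 2 lists the best bounds we know of for problem (1), including those that follow from general convex optimization methods. Here $D=\|\alpha_0-\alpha^*\|\le C\sqrt n$.

| Method | Iterations | Total cost |
|---|---|---|
| Analytic center cutting planes [8] | $\mathcal O(n\log^2(1/\varepsilon))$ | $\mathcal O(n^4\log^2(1/\varepsilon))$ |
| Nesterov's method [17] | $\mathcal O(D\sqrt{L/\varepsilon})$ | $\mathcal O(n^3D\sqrt{L/\varepsilon})$ |
| General cutting planes [6] | $\widetilde{\mathcal O}(n)$ | $\widetilde{\mathcal O}(n^3)$ plus the gradients |
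| General path-following [11, 14] | $\widetilde{\mathcal O}(\sqrt n)$ | $\widetilde{\mathcal O}(\sqrt n)$ Newton steps |
| PFM (Theorems 2 and 3) | $\lceil10\log(240\Delta/\varepsilon)\rceil$ | $\widetilde{\mathcal O}(n^{2.38})$ |

Table 2: Complexity of finding an $\varepsilon$-optimal solution

Luss and d'Aspremont [8] already used the rank-one form of $M(\alpha)$ to update its eigen-decomposition. This makes gradients cheaper, but it does not reduce their number. Even at a cost of $\mathcal O(n^2)$ per gradient, the cutting plane bound remains cubic. For fixed $C$ and $\rho$, the bound for Nesterov's method with $D=C\sqrt n$ also remains at least of order $n^3/\sqrt\varepsilon$.

General path-following is the closest approach to ours. If each of its Newton steps were charged only one matrix product, its cost would be $\widetilde{\mathcal O}(n^{\omega+1/2})$. This exponent is at least $2.5$ for any value of $\omega$. Recent semi-definite barriers whose parameter is governed by the number of variables [13] do not help directly, since $K$ has $\Theta(n^2)$ free entries.

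By Theorem 3, any faster solver for quadratic programs over $\mathcal Q_1$ transfers to indefinite SVM, down to the cost of matrix multiplication. Conversely, when $K_0\succeq0$, the function $f$ is the ordinary SVM dual objective minus $\|\alpha\|^4/(16\rho)$ [8]. Taking $\rho=n^2C^4/\varepsilon$ shows that an $\widetilde{\mathcal O}(n^c)$ algorithm for (1) would also train an ordinary SVM with an arbitrary dense kernel matrix in time $\widetilde{\mathcal O}(n^c)$.

An iteration of PFM is more expensive than a gradient step, so Nesterov's method can still be preferable when $D\sqrt{L/\varepsilon}$ is small. The exponent in Theorem 3 relies on fast matrix multiplication and exact arithmetic. Theorem 2 holds with any quadratic programming solver that meets the tolerance in Step 4.

## 5 Conclusion

We have shown that the objective function of indefinite SVM belongs to a family whose gradient satisfies a Lipschitz estimate with absolute constants in the local Hessian norm. This replaces the $\mathcal O(L/k^2)$ guarantee of [17] by the rate $\mathcal O(\Delta\,(0.9)^k)$ on all instances, and it gives an expected training cost of $\widetilde{\mathcal O}(n^{2.38})$. The results are theoretical. We have not optimized the constants in Table 1, and an experimental comparison and a finite-precision analysis remain to be done.
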